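# Exact eigenvalue asymptotics for the two-block Gibbs sampler in the Normal-Gamma Bayesian shrinkage model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Normal-Gamma model of Griffin and Brown is a widely used Bayesian shrinkage model for linear regression, and it contains the Bayesian lasso. Zhang and Khare proved that the Markov operator of its two-block Gibbs sampler is trace class exactly when the shape parameter $a$ exceeds $1/2$. We determine the asymptotic behavior of the individual eigenvalues $\lambda_k$ of this operator, for every sample size and every number $p$ of predictors. For $a>1/2$ and any non-degenerate design,
$$\lambda_k\sim C\,k^{-1/4}\exp\Big\{-\pi\sqrt{a-1/2}\,\big((2p)!\,k\big)^{1/(2p)}\Big\},$$
where $C$ is an explicit function of the data and the hyperparameters. At $a=1/2$ we obtain $\lambda_k\sim 2^{-p/2}(\log k)^{p-1}/((p-1)!\,k)$. We also show that for $a>1/2$ and $p\ge2$ the eigenvalues of the Haar PX-DA sandwich chain are $O(\exp\{-ck^{1/(2p-2)}\})$, so they are eventually smaller than every power of $\lambda_k$.

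## 1. Introduction

Regression problems with many predictors and comparatively few observations are now routine. In the linear model $\mathbf Y=X\beta+\sigma\epsilon$, with an $n\times p$ design matrix $X$, the lasso [20] deals with them by shrinking the coefficients towards zero. Bayesian shrinkage models achieve a similar effect through priors that are scale mixtures of normals. This paper concerns the Normal-Gamma model of Griffin and Brown [5]:
$$
\begin{aligned}
\mathbf Y\mid\beta,\tau,\sigma^2&\sim\mathcal N_n(X\beta,\sigma^2I_n),&\qquad \beta\mid\sigma^2,\tau&\sim\mathcal N_p(0,\sigma^2D_\tau),\\
\sigma^2&\sim\text{Inverse-Gamma}(\alpha,\xi),& \tau_1,\dots,\tau_p&\overset{\text{i.i.d.}}{\sim}\text{Gamma}(a,b).
\end{aligned}\tag{1}
$$
Here $D_\tau=\operatorname{diag}(\tau_1,\dots,\tau_p)$, $a>0$ is a shape and $b>0$ is a rate. The improper choices $\alpha=0$ and $\xi=0$ are allowed. Taking $a=1$ gives the Bayesian lasso [15].

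The posterior is explored by Markov chain Monte Carlo. A three-block Gibbs sampler was proposed in [5] and proved geometrically ergodic in [14]. A two-block sampler $\Phi$, based on the blocking in [17], moves from $(\beta,\sigma^2)$ as follows.

- Sample $\tau$ from $\pi(\tau\mid\beta,\sigma^2,\mathbf Y)$.
- Sample the new pair $(\beta,\sigma^2)$ jointly from $\pi(\beta,\sigma^2\mid\tau,\mathbf Y)$.

This is a data augmentation (DA) chain. Its Markov operator $K$, acting on the square integrable functions of $(\beta,\sigma^2)$ under the posterior, is therefore positive and self-adjoint. When $K$ is compact, we list its positive eigenvalues with multiplicity as $1=\lambda_1\ge\lambda_2\ge\cdots$.

Rajaratnam, Sparks, Khare and Zhang [17] showed that $\sum_k\lambda_k<\infty$ for the Bayesian lasso. Zhang and Khare [23] proved that, in model (1), $K$ is trace class if and only if $a>1/2$. Trace class results have since been obtained for group lasso models [7], and for linear latent models with generalized inverse Gaussian mixing, including Gamma mixing with shape above $1/2$ [1]. The leading eigenvalues of a trace class DA chain can be estimated by simulation [2, 16], and the whole spectrum is known for certain conjugate families [3]. For the sampler $\Phi$, we know of no earlier result on the decay of $\lambda_k$ beyond summability.

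Our aim is to find $\lambda_k$ up to a factor $1+o(1)$. Theorem 1 does this for $a>1/2$. The decay is stretched exponential, and its exponent depends only on $a$ and $p$. The data and the rate $b$ enter through a constant factor, which we compute. In particular $\sum_k\lambda_k^r<\infty$ for every $r>0$, whereas the trace class property is the case $r=1$. Theorem 2 treats the threshold $a=1/2$, where the sum is finite exactly when $r>1$. Theorem 3 concerns the Haar PX-DA sandwich chain [6, 12]. Its eigenvalues $\lambda_k^*$ were known to satisfy $\lambda_k^*\le\lambda_k$, with at least one strict inequality [10, 23]. We show that they decay at a stretched exponential rate with a larger power of $k$.

The proofs represent $K$ through a weighted Laplace transform in $p$ variables. In one variable, the closest earlier result we know is due to Widom [22], who obtained laws of the form $\log\lambda_k\sim-c\sqrt k$ for Hankel matrices. To find $\lambda_k$ itself we need two further terms of the eigenvalue counting function. A comparable refinement in rational approximation is due to Stahl [19].

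Several of our tools are borrowed. Blaschke products were used to bound widths in [4], and the discretization of a potential at centers of mass appears in [21]. Proposition A3 rests on the energy delay property of all-pass filters [13]. Section 4 uses the moment method of [8] and a trace norm bound of Birman–Solomyak type [18]. Counting functions of tensor products are studied in [9]. The versions we need are proved below.

Section 2 records the relevant densities and the Laplace transform representation. Sections 3 and 4 deal with $a>1/2$ and $a=1/2$ respectively. Section 5 treats the sandwich chain, and Section 6 gives examples. The auxiliary propositions are proved in the Appendix.

## 2. Form of relevant densities and operators

Throughout, $n,p\ge1$ and the data are fixed, $a\ge1/2$, and $S:=\mathbf Y^T\mathbf Y+2\xi>0$. We put
$$\gamma=a-\tfrac12,\qquad Q=X^T\Big(I_n-\frac{\mathbf Y\mathbf Y^T}{S}\Big)X,\qquad q_j=Q_{jj}=\|X_j\|^2-\frac{(X_j^T\mathbf Y)^2}{S},\tag{2}$$
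where $X_j$ is the $j$th column of $X$. The matrix $Q$ is positive semidefinite. We have $q_j>0$ unless $X_j=0$, or $\xi=0$ and $X_j$ is a multiple of $\mathbf Y$.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the data, the hyperparameters, and auxiliary parameters that have already been fixed. For a function $A$ on $\mathbb R_+$, we write $A^{\otimes p}(x)=\prod_jA(x_j)$.

We use the variables $\theta=\beta/\sigma$, $x_j=\theta_j^2/2$ and $t_j=1/\tau_j$.

**Prior densities.** Under the prior, the pairs $(x_j,t_j)$ are independent. Their joint and marginal densities are
$$f_0(x,t)=\frac{b^ax^{-1/2}t^{-\gamma-1}e^{-xt-b/t}}{\sqrt\pi\,\Gamma(a)},\qquad f_0(x)=\frac{b^ax^{-1/2}M(x)}{\sqrt\pi\,\Gamma(a)},\qquad f_0(t)=\frac{b^at^{-a-1}e^{-b/t}}{\Gamma(a)},$$
where
$$M(x)=\int_0^\infty t^{-\gamma-1}e^{-xt-b/t}\,dt=2(x/b)^{\gamma/2}K_\gamma(2\sqrt{bx})$$
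and $K_\gamma$ is the modified Bessel function. By the standard asymptotics of $K_\gamma$ [11], $M(x)\asymp x^{\gamma/2-1/4}e^{-2\sqrt{bx}}$ as $x\to\infty$. As $x\to0$,
$$M(x)\to\Gamma(\gamma)b^{-\gamma}\ \ (\gamma>0),\qquad M(x)\sim\log(1/x)\ \ (\gamma=0).\tag{3}$$
Note that $f_0(x,t)^2/(f_0(x)f_0(t))=A^\circ(x)e^{-2xt}B^\circ(t)$, with
$$A^\circ(x)=\frac1{\sqrt{\pi x}\,M(x)},\qquad B^\circ(t)=t^{-a}e^{-b/t}.$$

**Posterior densities.** Let $n_\alpha=n+2\alpha\ge1$, and integrate out $s=1/\sigma$. The posterior density of $(\theta,\tau)$ is then proportional to its prior density times
$$\ell(\theta)=\int_0^\infty s^{n_\alpha-1}e^{-\|s\mathbf Y-X\theta\|^2/2-\xi s^2}ds=e^{-\theta^TQ\theta/2}\int_0^\infty s^{n_\alpha-1}e^{-S(s-\mathbf Y^TX\theta/S)^2/2}ds.$$
Let $w(x)$ be the average of $\ell(\theta)/\ell(0)$ over the $2^p$ choices $\theta_j=\pm\sqrt{2x_j}$. Let $h(t)=E\,w(G_1/t_1,\dots,G_p/t_p)$, where the $G_j$ are independent Gamma$(1/2,1)$ variables. Up to one common constant, the posterior densities of $(x,t)$, $x$ and $t$ are the prior densities multiplied by $w(x)$, $w(x)$ and $h(t)$ respectively.

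Pairing $\theta$ with $-\theta$ turns the last integral into an absolute moment of a normal distribution. This gives
$$c\min_{\pm}e^{-\theta^TQ\theta/2}\le w(x)\le C\prod_j(1+x_j)^{n_\alpha}\max_\pm e^{-\theta^TQ\theta/2}.\tag{4}$$
Taking expectations, and restricting to $\{G_j\le t_j\text{ for all }j\}$ for the lower bound, we get
$$c\prod_j(1+1/t_j)^{-1/2}\le h(t)\le C\prod_j(1+1/t_j)^{n_\alpha}.\tag{5}$$
Continuity of $\ell$ and dominated convergence show that
$$w(x)\to1\ \text{ as }x\to0,\qquad h(t)\to1\ \text{ as }\min_jt_j\to\infty.\tag{6}$$

**The operator.** For nonnegative weights $A,B$ on $\mathbb R_+^d$, let $\mathcal L(A,B)$ be the integral operator on $L^2(\mathbb R_+^d)$ with kernel
$$A(x)^{1/2}e^{-x\cdot t}B(t)^{1/2}.$$
We have $K=PP^*$, where $Pf=E[f(\tau)\mid\beta,\sigma^2,\mathbf Y]$. The function $Pf$ depends on $(\beta,\sigma^2)$ only through $x$. Up to isometries, $P$ is therefore the operator with kernel $\pi(x,t\mid\mathbf Y)/\sqrt{\pi(x\mid\mathbf Y)\pi(t\mid\mathbf Y)}$. This is $\mathcal L(\mathcal A,\mathcal B)$, where
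$$\mathcal A=w\,(A^\circ)^{\otimes p},\qquad\mathcal B=h^{-1}(B^\circ)^{\otimes p}.\tag{7}$$
Thus the $\lambda_k$ are the squared singular values of $\mathcal L(\mathcal A,\mathcal B)$.

Define the envelopes $A^\sharp(x)=(1+x)^{n_\alpha}A^\circ(x)$ and $B^\sharp(t)=(1+1/t)^{1/2}B^\circ(t)$. Then
$$\mathcal A\le C(A^\sharp)^{\otimes p},\quad\mathcal B\le C(B^\sharp)^{\otimes p},\quad A^\sharp(x)\le Cx^{-1/2}e^{2.1\sqrt{bx}},\quad B^\sharp(t)\le C(1+t)^{-a}e^{-0.9b/t}.\tag{8}$$
Since $2.1\sqrt{bx}\le1.5xt+0.75b/t$, we also have
$$\int_0^\infty A^\sharp(x)e^{-1.8xt}\,dx\le Ct^{-1/2}e^{0.75b/t}.\tag{9}$$

**Counting functions.** For a compact operator $T$, let $N(L;T)$ be the number of singular values whose square exceeds $e^{-L}$. Equivalently, it is the largest dimension of a subspace on which $\|Tf\|^2>e^{-L}\|f\|^2$ for $f\neq0$. We write $N(L;A,B)$ when $T=\mathcal L(A,B)$, and we set
$$N(L)=N(L;\mathcal A,\mathcal B)=\#\{k:\lambda_k>e^{-L}\}.$$
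The following rules are standard.

- **(R1)** $N(L;A,B)$ is symmetric in $A$ and $B$ and nondecreasing in each. Also $N(L;e^sA,B)=N(L+s;A,B)$.
- **(R2)** If $T^*T\le T_1^*T_1+T_2^*T_2$ and $\varepsilon>0$, then $N(L;T)\le N(L+\varepsilon;T_1)+N(L+C_\varepsilon;T_2)$, where $e^{-\varepsilon}+e^{-C_\varepsilon}=1$. The same holds for $TT^*$. This applies whenever either weight is split into a sum.
- **(R3)** Product weights give tensor products. If $T_1,T_2$ have counting functions $N_1,N_2$, then $T_1\otimes T_2$ has counting function $(N_1\star N_2)(L)=\int N_1(L-s)\,dN_2(s)$. This is at most $N_1(L+C)N_2(L+C)$.

**Lemma 2.1.** *For $a\ge1/2$ and $\eta>0$, the operator $\mathcal L(A^\sharp1_{x>\eta},B^\sharp)$ is Hilbert–Schmidt, and its counting function is $O(L\log L)$.*

*Proof.* By (8) we may replace $A^\sharp$ by $x^{-1/2}e^{2.1\sqrt{bx}}$. After the substitution $x=\eta e^u$, the adjoint operator becomes $f\mapsto\int_0^\infty f(u)E(u)\,du$, where $E(u)\in L^2(dt)$ is given by
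$$E(u)(t)=x^{1/4}e^{1.05\sqrt{bx}}e^{-xt}B^\sharp(t)^{1/2}.$$
For complex $|z|\le1/20$ we have $\operatorname{Re}e^{z}>0.9$ and $|e^{z/2}|<1.04$. Using $1.6xt+0.9b/t\ge2.4\sqrt{bx}$, we get
$$\|E(u+z)\|^2\le Cx^{1/2}e^{2.2\sqrt{bx}}\int_0^\infty e^{-1.8xt-0.9b/t}\,dt\le Ce^{-0.2\sqrt{bx}}.$$
The result follows from Proposition A1(ii). $\square$

## 3. Properties of the two-block Gibbs sampler when $a>1/2$

In this section we prove the main result. Let $H_m=\sum_{i=1}^m1/i$, and put
$$y_k=\pi\sqrt\gamma\,\big((2p)!\,k\big)^{1/(2p)}.$$

**Theorem 1.** *Let $a>1/2$, and let $n$ and $p$ be arbitrary. If $q_1,\dots,q_p>0$, then as $k\to\infty$,*
$$\lambda_k\sim\left(\frac{2\pi\,e^{H_{2p-1}/2}}{\Gamma(\gamma)}\right)^{p}\ \prod_{j=1}^p\Big(\frac{4b}{q_j}\Big)^{\gamma}\ \ y_k^{-p/2}\,e^{-y_k}.\tag{10}$$
*For every design, including those with some $q_j=0$, we have $\log\lambda_k=-y_k+O(\log k)$.*

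*Proof.* By (8) and (9), $\mathcal L(\mathcal A,\mathcal B)$ is Hilbert–Schmidt. We shall compare it with tensor products of one-variable operators. The difficulty is that $w$ is far from a product; for instance, when $p>n$ it does not decay in all directions. It is, however, close enough to a product where at most one $x_j$ is away from zero, and Lemma 2.1 makes the remaining region negligible.

We begin with two facts that hold for every design. First, $A^\sharp\le Cx^{-1/2}e^{-2x}+A^\sharp1_{x>1}$ and $B^\sharp\le C(1+t)^{-a}$. So (R2), Lemma 2.1 and Proposition A4 give
$$N(L;A^\sharp,B^\sharp)=O(L^2).\tag{11}$$

Second, fix $\varepsilon>0$. By (6) there is $\eta\in(0,1)$ such that $|\log w|\le\varepsilon$ on $(0,\eta]^p$ and $|\log h|\le\varepsilon$ on $[1/\eta,\infty)^p$. Put
$$B^\pm(t)=B^\circ(t)\exp\{\pm D\log(2+1/t)\,1_{t<1/\eta}\}.$$
By (5), for a sufficiently large constant $D$,
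$$e^{-\varepsilon}(B^-)^{\otimes p}\le\mathcal B\le e^\varepsilon(B^+)^{\otimes p}\quad\text{on }\mathbb R_+^p.\tag{12}$$

**Case 1: all $q_j$ are positive.** Suppose that $x_j>\eta$ and that $x_i\le\eta$ for all $i\ne j$. Then $\theta^TQ\theta/2=q_jx_j+O(\sqrt{x_j})$ for every choice of signs. After increasing $D$, (4) gives $|\log w(x)+q_jx_j|\le D\sqrt{x_j}$. Define
$$A_j^\pm(x)=A^\circ(x)\exp\{(-q_jx\pm D\sqrt x)\,1_{x>\eta}\},\qquad\mathcal A^\pm(x)=\prod_jA_j^\pm(x_j).$$
Then $e^{-\varepsilon}\mathcal A^-\le\mathcal A\le e^\varepsilon\mathcal A^+$ wherever at most one coordinate exceeds $\eta$. Let
$$\mathcal R(x)=(A^\sharp)^{\otimes p}(x)\sum_{i<j}1_{x_i>\eta}1_{x_j>\eta},$$
which is zero if $p=1$. By (8) and the bound $A_j^-\le A^\sharp$, we have on all of $\mathbb R_+^p$
$$\mathcal A\le e^\varepsilon\mathcal A^++C\mathcal R,\qquad\mathcal A^-\le e^\varepsilon\mathcal A+\mathcal R.\tag{13}$$

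Each term of $\mathcal R$, paired with $(B^\sharp)^{\otimes p}$, gives a tensor product. Two of its factors are covered by Lemma 2.1 and the other $p-2$ by (11). By (R1)–(R3),
$$N(L;\mathcal R,\mathcal B)=O(L^{2p-2}\log^2L)=o(L^{2p-1}).$$
Write $N^\pm(L)=N(L;\mathcal A^\pm,(B^\pm)^{\otimes p})$. Applying (R2) to (13), and then using (12), we obtain
$$N^-(L-3\varepsilon)-o(L^{2p-1})\le N(L)\le N^+(L+3\varepsilon)+o(L^{2p-1}).\tag{14}$$

By (3), the pairs $(A_j^\pm,B^\pm)$ satisfy the hypotheses of Proposition A4 with $q=q_j$ and $A_0=b^\gamma/(\sqrt\pi\,\Gamma(\gamma))$. The constant in that proposition is then
$$c_j=\frac12+\log\Big\{\frac{2\pi}{\Gamma(\gamma)}\Big(\frac{4b}{q_j}\Big)^\gamma\Big\}.$$
It does not depend on the sign, on $\eta$ or on $D$. Hence Proposition A5(i) gives the same expansion for $N^+$ and $N^-$. Since $\varepsilon$ in (14) is arbitrary,
$$N(L)=\frac{\big(L-\frac p2\log L+\Xi+o(1)\big)^{2p}}{(2p)!\,(\pi^2\gamma)^p},\qquad\Xi=\frac p2(H_{2p-1}-1)+\sum_jc_j.\tag{15}$$

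Let $L_k=-\log\lambda_k$, so that $N(L_k)<k\le N(L_k+1/k)$. Then (15) gives $y_k=L_k-\frac p2\log L_k+\Xi+o(1)$. In particular $L_k\sim y_k$, and so
$$L_k=y_k+\tfrac p2\log y_k-\Xi+o(1).$$
Exponentiating gives (10).

**Case 2: arbitrary design.** Let $U(x)=x^{-1/2}e^{-2x}$ and $\mathcal R'=(A^\sharp)^{\otimes p}\sum_j1_{x_j>\eta}$. Since $\mathcal A\asymp U^{\otimes p}$ on $(0,\eta]^p$ and $U\le CA^\sharp$,
$$\mathcal A\le C(U^{\otimes p}+\mathcal R'),\qquad U^{\otimes p}\le C(\mathcal A+\mathcal R').$$
As in Case 1, Lemma 2.1 and (11) give $N(L;\mathcal R',\mathcal B)=O(L^{2p-1}\log L)$. We apply Propositions A4 and A5(i) to the pairs $(U,B^\pm)$, and use (12) and (R2). This yields
$$(2p)!\,(\pi^2\gamma)^pN(L)=L^{2p}+O(L^{2p-1}\log L).$$
Inverting as before gives $L_k=y_k+O(\log k)$. $\square$

## 4. Properties of the two-block Gibbs sampler when $a=1/2$

At $a=1/2$ the operator $K$ is not trace class [23]. The next result gives the exact rate at which its eigenvalues decay.

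**Theorem 2.** *Let $a=1/2$. For all $n$, $p$ and $X$, the operator $K$ is compact and*
$$\lambda_k\sim\frac{(\log k)^{p-1}}{2^{p/2}\,(p-1)!\;k}.$$

*Proof.* For $\eta\in(0,1)$, put
$$A_\eta(x)=\frac{1_{x\le\eta}}{\sqrt{\pi x}\,\log(1/x)},\qquad B_\eta(t)=t^{-1/2}1_{t\ge1/\eta}.$$

**Step 1: one variable.** We show that
$$N(L;A_\eta,B_\eta)\sim e^L/\sqrt2.\tag{16}$$
Define
$$\varphi(s)=\exp(s/4-e^s),\qquad F(y)=\Big|\int_{\mathbb R}\varphi(s)e^{\mathrm iys}ds\Big|^2=|\Gamma(\tfrac14+\mathrm iy)|^2.\tag{17}$$
Substitute $x=e^{-u}$ and $t=e^v$, and let $u_0=\log(1/\eta)$. The kernel becomes $\pi^{-1/4}u^{-1/2}\varphi(v-u)$ on $\{u,v>u_0\}$. The same expression is square integrable on $\{u>u_0>v\}$, and a Hilbert–Schmidt operator has counting function $o(e^L)$. By (R2) we may therefore let $v$ range over $\mathbb R$.

Let $T$ have kernel $u^{-1/2}\varphi(v-u)$ for $u>u_0$ and $v\in\mathbb R$. Since $\frac1{2\pi}\int F=\int\varphi^2=\sqrt{\pi/2}$, it suffices to show that $e^{-L}N(L;T)\to\frac1{2\pi}\int F$. Fix $\delta>0$, and split $T$ into the part $T_1$ with $u\le\delta e^L$ and the part $T_2$ with $u>\delta e^L$.

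Convolution with $\varphi(-\cdot)$ maps $L^2(\mathbb R)$ boundedly into the Sobolev space $W^{2,2}(\mathbb R)$. On a unit interval, the embedding of $W^{2,2}$ into $L^2$ is trace class. Summing over unit intervals in $u$ shows that, for large $L$, the trace norm of $T_1$ is at most $C(\delta e^L)^{1/2}$, with $C$ independent of $\delta$. Hence, for fixed $s_0$,
$$\limsup_{L\to\infty} e^{-L}N(L+s_0;T_1)\le Ce^{s_0/2}\sqrt\delta.\tag{18}$$

The operator $e^LT_2T_2^*$ has kernel $G(e^{-L}u)\,\varrho(u-u')\,G(e^{-L}u')$, where $G(s)=s^{-1/2}1_{s>\delta}$ and $\varrho(s)=\int\varphi(v)\varphi(v+s)\,dv$. The function $\varrho$ is nonnegative, bounded and integrable, and its Fourier transform is $F$. The operator is Hilbert–Schmidt, so for integers $m\ge2$,
$$e^{-L}\operatorname{tr}(e^LT_2T_2^*)^m=\int_{\mathbb R^{m-1}}\Big[\int_{\mathbb R}\prod_{i=1}^mG^2(s+e^{-L}z_i)\,ds\Big]\prod_{i=1}^m\varrho(z_i-z_{i+1})\,dz_2\cdots dz_m,$$
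where $z_1=z_{m+1}=0$. The bracket is at most $\int G^{2m}$ by Hölder's inequality, and it tends to $\int G^{2m}$. By dominated convergence, the right side tends to
$$\frac1{2\pi}\iint\big(G(s)^2F(y)\big)^m\,ds\,dy.$$

The eigenvalues $\mu_i$ of $e^LT_2T_2^*$ lie in the fixed interval $[0,\|F\|_\infty/\delta]$. So the measures $e^{-L}\sum_i\mu_i^2\delta_{\mu_i}$, whose moments converge, converge weakly. The limit is the image of $(2\pi)^{-1}(G^2F)^2\,ds\,dy$ under the map $G^2F$, and it has no atoms. Therefore
$$e^{-L}N(L+s_0;T_2)\to\frac1{2\pi}\int(e^{s_0}F(y)-\delta)_+\,dy.\tag{19}$$
By (R2), $N(L;T_2)\le N(L;T)\le N(L+\varepsilon;T_2)+N(L+C_\varepsilon;T_1)$. We insert (18) and (19), let $\delta\to0$, and then let $\varepsilon\to0$. This proves (16).

**Step 2: $p$ variables.** Fix $\varepsilon>0$. By (3) and (6), we can choose $\eta$ so that $\mathcal A/A_\eta^{\otimes p}$ on $(0,\eta]^p$ and $\mathcal B/B_\eta^{\otimes p}$ on $[1/\eta,\infty)^p$ both lie in $[e^{-\varepsilon},e^\varepsilon]$. By (16) and Proposition A5(ii),
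$$N_\eta(L):=N(L;A_\eta^{\otimes p},B_\eta^{\otimes p})\sim\frac{e^LL^{p-1}}{2^{p/2}(p-1)!}.$$

The operators $\mathcal L(A^\sharp1_{x>\eta},B^\sharp)$ and $\mathcal L(A^\sharp,B^\sharp1_{t<1/\eta})$ are Hilbert–Schmidt, by Lemma 2.1 and by (8)–(9) respectively. Also $A^\sharp1_{x\le\eta}\le CA_\eta$ and $B^\sharp1_{t\ge1/\eta}\le CB_\eta$. It follows that $\mathcal L(A^\sharp,B^\sharp)$ is compact, with counting function $O(e^L)$. By (8), $K$ is compact.

Now use (R2) to split off the regions in which some $x_j>\eta$ or some $t_j<1/\eta$. Each resulting operator is dominated by a multiple of the tensor product of one Hilbert–Schmidt operator with $p-1$ copies of $\mathcal L(A^\sharp,B^\sharp)$. For $p=1$ its counting function is $o(e^L)$. For $p\ge2$, let $s_i$ be the singular values of the Hilbert–Schmidt factor. Then (R3) and Proposition A5(ii) bound the counting function by
$$C\sum_is_i^2\,e^L(L+C)^{p-2}=O(e^LL^{p-2}).$$
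Consequently
$$N_\eta(L-2\varepsilon)\le N(L)\le N_\eta(L+4\varepsilon)+o(e^LL^{p-1}).$$
Letting $\varepsilon\to0$ gives $N(L)\sim2^{-p/2}e^LL^{p-1}/(p-1)!$. With $L_k=-\log\lambda_k$ we get $k\sim2^{-p/2}\lambda_k^{-1}L_k^{p-1}/(p-1)!$. Hence $L_k\sim\log k$, and the theorem follows. $\square$

## 5. Properties of the sandwich Markov chain

The Haar PX-DA chain $\Phi^*$ of [23] adds one move between the two draws of $\Phi$. It replaces $\tau$ by $g\tau$, where $g>0$ has density proportional to $g^{p-1}\pi(g\tau\mid\mathbf Y)$. This move resamples $\tau$ from its posterior, conditionally on the ray through $\tau$. So $\Phi^*$ is the DA chain whose latent variable is that ray (compare [10]). For $p=1$ it produces independent draws.

**Theorem 3.** *Let $a>1/2$ and $p\ge2$. For all $n$ and $X$, the ordered eigenvalues of $\Phi^*$ satisfy*
$$\lambda_k^*\le C\exp\{-ck^{1/(2p-2)}\}.$$
*In particular, $\lambda_k^*/\lambda_k^r\to0$ for every $r>0$.*

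*Proof.* As in Section 2, the $\lambda_k^*$ are the squared singular values of an integral operator. Its kernel is the joint posterior density of $x$ and the ray, divided by the square roots of the two marginal densities. We divide the rays into $p$ sets according to which coordinate of $\tau$ is largest. By (R2), it suffices to show that each part has counting function $O(L^{2p-2})$.

Suppose that $\tau_p$ is largest. Write $\tau_i=ge^{-u_i}$, with $u_p=0$ and $u=(u_1,\dots,u_{p-1})\in\mathbb R_+^{p-1}$, and let $|u|=\sum_iu_i$. Then $\prod_id\tau_i/\tau_i=du\,dg/g$. By (5), $h\ge c$ when $g\le1$. The posterior density of $u$ is therefore at least
$$c\,e^{-a|u|}\int_0^1g^{pa-1}e^{-pbg}\,dg\ge c\,e^{-a|u|}.$$
The joint posterior density of $(x,u)$ is proportional to $w(x)\prod_ix_i^{-1/2}\,e^{-\gamma|u|}\,\Psi(x,u)$, where
$$\Psi(x,u)=\int_0^\infty g^{p\gamma-1}\prod_{i=1}^p\exp\{-x_ie^{u_i}/g-bge^{-u_i}\}\,dg.$$
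Since $a/2-\gamma=1/4-\gamma/2$, the kernel is a bounded function of $u$ times
$$E(u)(x)=e^{(1/4-\gamma/2)\sum_iu_i}\,\mathcal A(x)^{1/2}\,\Psi(x,u).$$

Let $z\in\mathbb C^{p-1}$ with all $|z_i|\le1/20$, so that $\operatorname{Re}e^{\pm z_i}>0.9$. By Minkowski's inequality, (8) and (9),
$$
\begin{aligned}
\|E(u+z)\|_{L^2(dx)}&\le Ce^{(1/4-\gamma/2)|u|}\int_0^\infty g^{p\gamma-1}\prod_{i=1}^p\tau_i^{1/4}e^{(0.375-0.9)b\tau_i}\,dg\\
&\le Ce^{-\gamma|u|/2}\int_0^\infty g^{p\gamma+p/4-1}e^{-bg/2}\,dg.
\end{aligned}
$$
Proposition A1(i), with $d=p-1$, now gives the bound $O(L^{2p-2})$. The last assertion follows from Theorem 1. $\square$

## 6. Examples

### 6.1 The Bayesian lasso

For $a=1$, formula (10) with $p=1$ and $p=2$ reads
$$\lambda_k\sim4\sqrt{\frac{eb}{q_1}}\;k^{-1/4}e^{-\pi\sqrt k}\qquad\text{and}\qquad\lambda_k\sim\frac{16\,e^{11/6}\,b}{\sqrt{q_1q_2}}\;(6k)^{-1/4}e^{-\pi(6k)^{1/4}},$$
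respectively.

### 6.2 Standardized designs

Suppose that $\mathbf Y$ and the columns of $X$ are centered, that $\|X_j\|^2=n$, and that $\xi=0$. Then $q_j=n(1-r_j^2)$, where $r_j$ is the sample correlation between $X_j$ and $\mathbf Y$. If all $|r_j|<1$, the data enter (10) only through the factor
$$n^{-p\gamma}\prod_j(1-r_j^2)^{-\gamma}.$$
The correlations among the predictors do not appear, even when $p>n$.

### 6.3 Discussion

All our limits are taken as $k\to\infty$ with the model fixed. They describe the tail of the spectrum and do not bound the spectral gap. We have not considered $a<1/2$, and Theorem 3 gives an upper bound only.

## Appendix

**Proposition A1.** *Let $\rho>0$. Let $E$ be a Hilbert space valued function, holomorphic near $\{u+z:u\in\mathbb R_+^d,\ \max_i|z_i|\le\rho\}$, with $\|E(u+z)\|\le Ce^{-\psi(u)}$ on this set. Let $Tf=\int_{\mathbb R_+^d}f(u)E(u)\,du$. In each of the following cases $T$ is Hilbert–Schmidt.*

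*(i) If $\psi(u)=c\sum_iu_i$, then $N(L;T)=O(L^{2d})$.*

*(ii) If $d=1$ and $\psi(u)=ce^{u/2}$, then $N(L;T)=O(L\log L)$.*

*Proof.* In both cases $\int\|E(u)\|^2du<\infty$. Tile $\mathbb R_+^d$ by cubes of side $\rho$, with centers $u^0$, and note that $\sum e^{-\psi(u^0)}<\infty$.

On each cube with $\psi(u^0)\le2L$, replace $E$ by its Taylor polynomial at $u^0$ of degree less than $\lceil L\rceil$ in each variable. By Cauchy's estimates the error is at most $C2^{-L}e^{-\psi(u^0)}$. On the other cubes, replace $E$ by zero.

The squared Hilbert–Schmidt norm of the total error is $O(4^{-L}+e^{-2L})=o(e^{-L})$. For large $L$, $N(L;T)$ is therefore at most the rank of the approximation. This rank is at most $\lceil L\rceil^d$ times the number of retained cubes. That number is $O(L^d)$ in (i) and $O(\log L)$ in (ii). $\square$

**Proposition A2.** *Let $\gamma=a-1/2>0$, $N_0(L)=N(L;x^{-1/2},t^{-a}1_{t>1})$ and $c_0=\frac12+\log(2^{\gamma+1}\pi^{3/2})$. Then*
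$$2\pi^2\gamma\,N_0(L)=L^2-L\log L+2c_0L+o(L).$$

*Proof.* **Step 1: passage to a Hardy space.** With $x=e^{-s}$ and $t=e^v$, the kernel becomes $\varphi(v-s)e^{-\gamma v/2}1_{v>0}$, where $\varphi$ is as in (17). This kernel is square integrable. For $\psi\in L^2(\mathbb R_+)$ put
$$f(z)=(2\pi)^{-1/2}\int_0^\infty\psi(v)e^{-\gamma v/2}e^{\mathrm izv}\,dv.$$
By the Paley–Wiener theorem, $\psi\mapsto f$ is unitary onto the Hardy space $\mathcal H$ of the half-plane $\operatorname{Im}z>-\gamma/2$, with norm $\|f\|^2=\int|f(u-\mathrm i\gamma/2)|^2du$. Moreover $\int_{\mathbb R}|f|^2\le\|f\|^2$. By Plancherel's theorem, $N_0(L)$ is the largest dimension of a subspace of $\mathcal H$ whose nonzero elements satisfy
$$\int_{\mathbb R}e^{V}|f|^2\,du>\|f\|^2,\qquad V(u)=L+\log F(u).$$

Put $R=L/\pi$, $I=[-R,R]$, $\Lambda(u)=\pi(R-|u|)_+$ and $r(u)=\log(2\pi)-\frac12\log|u|$. By Stirling's formula,
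$$V(u)=\pi(R-|u|)+r(u)+O(1/|u|)\qquad(|u|\ge1).\tag{20}$$
Hence $V=\Lambda+O(\log L)$ on $I$, and $V<0$ off $I$ for large $L$.

**Step 2: two approximate potentials.** Fix $\delta\ge0$. Let $\mathcal P_y(u)=y/(\pi(u^2+y^2))$, and set
$$g_\delta(u)=\frac1\gamma\int_\delta^{\delta+\gamma}\mathcal P_y(u)\,dy=\frac1{2\pi\gamma}\log\frac{u^2+(\delta+\gamma)^2}{u^2+\delta^2}.$$
This is an even probability density, and $g_\delta(u)\le C/u^2$. We solve $g_\delta*\omega=V$ on $I$ approximately, once from above and once from below.

Let $\rho(u)=\operatorname{dist}(u,\{0,\pm R\})$, $m=\sqrt L$ and $J(u)=\log(R^2/u^2-1)$. The distribution $\Lambda''$ has masses $\pi,-2\pi,\pi$ at $-R,0,R$. Also $\partial_y\mathcal P_y=-\frac1{2\pi}\partial_u^2\log(u^2+y^2)$. Therefore
$$\partial_y(\mathcal P_y*\Lambda)(u)=\log(u^2+y^2)-\tfrac12\log((u-R)^2+y^2)-\tfrac12\log((u+R)^2+y^2).$$
For $u\in I$ and $0<y\le\delta+\gamma$, this equals $-J(u)+O(\rho(u)^{-2})$. It is also $O(\log L+|\log y|)$. Integrating in $y$ and averaging over $y\in(\delta,\delta+\gamma)$, we get uniformly on $I$
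$$g_\delta*\Lambda=\Lambda-(\delta+\gamma/2)J+O(\rho^{-2}),\qquad g_\delta*\Lambda=\Lambda+O(\log L).\tag{21}$$

Let $\chi=r+(\delta+\gamma/2)J$ on $I\cap\{\rho\ge m\}$, and let $\chi=0$ elsewhere. Then $|\chi|\le C\log L$, and $|\chi'|\le C/m$ in the interior of its support. For $u\in I$ with $\rho(u)\ge2m$,
$$|g_\delta*\chi(u)-\chi(u)|\le\frac Cm\int_{|s|\le m}|s|g_\delta(s)\,ds+C\log L\int_{|s|>m}g_\delta(s)\,ds=O\Big(\frac{\log L}{m}\Big).$$
Combining this with (20) and (21), we find that $g_\delta*(\Lambda+\chi)-V$ is uniformly $o(1)$ on $I\cap\{\rho\ge2m\}$. On all of $I$ it is $O(\log L)$.

Let $Z=I\cap\{\rho\le3m\}$, which has measure $12m$ for large $L$. Put
$$\omega_\pm=\Lambda+\chi\pm\zeta_\pm1_Z,\qquad k_\pm=\frac1{2\pi\gamma}\int\omega_\pm,$$
where $\zeta_\pm\in[\log^2L,\log^2L+1]$ are chosen so that $k_\pm$ are integers. If $u\in I$ and $\rho(u)\le2m$, then $Z$ contains an interval of length $m$ with endpoint $u$. Thus $g_\delta*1_Z(u)\ge1/3$ for large $L$. It follows that
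$$\pm(g_\delta*\omega_\pm-V)\ge-o(1)\ \text{ on }I,\qquad\pm(g_\delta*\omega_\pm-V)\ge\tfrac14\log^2L\ \text{ on }I\cap\{\rho\le2m\}.\tag{22}$$

Direct integration gives
$$\int\Lambda=\pi R^2,\qquad\int_Ir=2R\log(2\pi)-R\log R+R,\qquad\int_IJ=4R\log2.$$
The modifications made on $Z$ contribute $O(m\log^2L)$ to $\int\omega_\pm$. Therefore
$$2\pi^2\gamma\,k_\pm=L^2-L\log L+(2c_0+4\delta\log2)L+o(L).\tag{23}$$

**Step 3: upper bound.** Fix $\delta>0$ and $\varepsilon>0$. For large $L$ we have $\omega_+\ge\frac12\log^2L$ on $I$, because $\Lambda\ge3\pi m$ on $I\setminus Z$. Divide $I$ into $k_+$ intervals $I_l$ with $\int_{I_l}\omega_+=2\pi\gamma$. Their lengths tend to zero uniformly.

Let $u_l$ be the center of mass of $\omega_+$ on $I_l$. Since $|g_\delta''(s)|\le C/(1+s^2)$, Taylor's formula gives, uniformly in $u$,
$$\Big|g_\delta*\omega_+(u)-2\pi\gamma\sum_lg_\delta(u-u_l)\Big|\le C\sum_l|I_l|\int_{I_l}\frac{ds}{1+(u-s)^2}=o(1).$$
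The function
$$\Theta(z)=\prod_{l=1}^{k_+}\frac{z-u_l-\mathrm i\delta}{z-u_l+\mathrm i(\delta+\gamma)}$$
is a Blaschke product for the half-plane $\operatorname{Im}z>-\gamma/2$. On the real line, $-\log|\Theta(u)|^2=2\pi\gamma\sum_lg_\delta(u-u_l)$. So (22) gives $e^V|\Theta|^2\le e^\varepsilon$ on $I$ for large $L$. The same bound holds off $I$, where $V<0$ and $|\Theta|\le1$. For $f\in\mathcal H$ we then have
$$\int e^V|\Theta f|^2\le e^\varepsilon\|f\|^2=e^\varepsilon\|\Theta f\|^2.$$
The subspace $\Theta\mathcal H$ has codimension $k_+$, and so
$$N_0(L-\varepsilon)\le k_+.\tag{24}$$

**Step 4: lower bound.** Now take $\delta=0$ and fix $\varepsilon\in(0,1/8)$. Define, with the principal logarithm,
$$\Omega(z)=\exp\Big\{-\frac1{2\pi\gamma}\int_I\log(z-s)\,\omega_-(s)\,ds\Big\}.$$
Because $k_-$ is an integer, $\Omega$ is holomorphic on $\mathbb C\setminus I$, and $\Omega(z)\sim z^{-k_-}$ at infinity. Because $\omega_-$ is real and bounded, $|\Omega|$ extends to a positive continuous function on $\mathbb C$ with $|\Omega(\bar z)|=|\Omega(z)|$. The sign of $\omega_-$ plays no role here.

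For a polynomial $\Pi$ of degree less than $k_-$, put
$$f(z)=\Pi(z)\,\Omega(z+\mathrm i\gamma),\qquad G(z)=\Pi(z)\,\Omega(z).$$
Both functions are $O(1/(1+|z|))$. Hence $f\in\mathcal H$, and $G$ belongs to the Hardy spaces of the upper and lower half-planes. On the line $\operatorname{Im}z=-\gamma/2$ we have $z+\mathrm i\gamma=\bar z$, so $|f|=|G|$ there. Consequently
$$\|f\|^2\le\int_{\mathbb R}|G|^2,\qquad\text{and}\qquad|G|^2=e^{g_0*\omega_-}|f|^2\ \text{ on }\mathbb R.\tag{25}$$

It remains to control $G$ off $I$. Let $G_\pm$ be its boundary values from above and below. The jump $\Delta=G_+-G_-$ is supported in $I$, and $|\Delta|\le2|G|$. The function $G_+$ is the orthogonal projection of $\Delta$ onto the Hardy space of the upper half-plane.

Let $I'=[-R+1,R-1]$. As a map from $L^2(I')$ to $L^2(\mathbb R\setminus I)$, this projection has kernel $1/(2\pi\mathrm i(s-u))$. Its squared Hilbert–Schmidt norm is $O(\log L)$, so only $O(\varepsilon^{-2}\log L)$ of its singular values exceed $\varepsilon$. We require $\Delta1_{I'}$ to be orthogonal to the corresponding singular vectors. These are linear conditions on $\Pi$, and under them
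$$\int_{\mathbb R\setminus I}|G|^2\le2\varepsilon^2\int_{I'}|\Delta|^2+2\int_{I\setminus I'}|\Delta|^2\le8\varepsilon^2\int_{I'}|G|^2+8\int_{I\setminus I'}|G|^2.$$
By (25) and both parts of (22), for large $L$ and $\Pi\ne0$,
$$\|f\|^2\le(1+8\varepsilon^2)\int_{I'}|G|^2+9\int_{I\setminus I'}|G|^2<e^\varepsilon\int_Ie^V|f|^2.$$
Thus
$$N_0(L+\varepsilon)\ge k_--O(\varepsilon^{-2}\log L).\tag{26}$$

The proposition follows from (23), (24) and (26), on letting $\varepsilon$ and the $\delta$ of Step 3 tend to zero. $\square$

**Proposition A3.** *Let $B$ be a nonincreasing weight on $(0,\infty)$. Let $A_1,A_2$ be locally bounded weights on $(0,\infty)$ such that both operators $\mathcal L(A_i,B)$ are compact. Suppose that $A_1\le CA_2$ everywhere, and that $A_1\le A_2$ outside a compact subset of $(0,\infty)$. Then*
$$N(L;A_1,B)\le N(L;A_2,B)+O(1).$$
*The same holds with the roles of the two variables exchanged.*

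*Proof.* Let $\phi(x)=(x-1)/(x+1)$. Since $|\phi|<1$ on $(0,\infty)$, we have $\phi^{2m}A_1\le A_2$ for some integer $m$. It therefore suffices to prove
$$N(L;A,B)\le N(L;\phi^2A,B)+1$$
for each $A=\phi^{2i}A_1$.

Take a subspace of dimension $N(L;A,B)$ on which $\|\mathcal L(A,B)^*f\|^2>e^{-L}\|f\|^2$ for $f\neq0$. By density, we may assume that its elements have compact support in $(0,\infty)$. For such $f$, put
$$H(t)=\int_0^\infty\frac{A(x)^{1/2}f(x)}{x+1}e^{-xt}\,dx.$$
The Laplace transforms of $A^{1/2}f$ and $\phi A^{1/2}f$ are $H-H'$ and $-(H+H')$. Under the single linear condition $H(0)=0$,
$$\int_0^s\big(|H+H'|^2-|H-H'|^2\big)\,dt=2|H(s)|^2\ge0\quad\text{for all }s>0.$$
The superlevel sets of $B$ are intervals with left endpoint $0$. Hence $\int|H+H'|^2B\ge\int|H-H'|^2B$. Multiplication by the sign of $\phi$ is unitary, so the required inequality follows. The last assertion follows from (R1). $\square$

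**Proposition A4.** *Let $\gamma=a-1/2>0$ and $q,A_0>0$. Let $A,B$ be weights that are bounded away from $0$ and $\infty$ on compact subsets of $(0,\infty)$, with $B$ bounded. Suppose that*
$$A(x)\sim A_0x^{-1/2}\ (x\to0),\qquad\log A(x)\sim-qx\ (x\to\infty),\qquad B(t)\sim t^{-a}\ (t\to\infty).$$
*Then*
$$2\pi^2\gamma\,N(L;A,B)=L^2-L\log L+2c_*L+o(L),\qquad c_*=\tfrac12+\log\{2\pi^{3/2}A_0(4/q)^\gamma\}.$$

*Proof.* By (R1) we may take $A_0=1$. For $s>0$, write $B^{[s]}(t)=B(t-s)1_{t>s}$. Translation in $t$ gives
$$N(L;e^{-2sx}A,B)=N(L;A,B^{[s]}).\tag{27}$$
Let $U_\kappa(x)=x^{-1/2}e^{-2\kappa x}$ and $W_\kappa(t)=(t+\kappa)^{-a}$. By (27) and the scaling $(x,t)\mapsto(x/\kappa,\kappa t)$,
$$N(L;U_\kappa,W_\kappa)=N_0(L-\gamma\log\kappa).$$
Every pair of weights below is dominated by a multiple of some $(U_\kappa,W_\kappa)$, so all the operators are compact.

Put $\kappa=q/2$ and fix $\varepsilon\in(0,\kappa/2)$. The weights
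$$\overline A(x)=\sup_{y\ge x}e^{2\varepsilon y}A(y),\qquad\underline A(x)=\inf_{y\le x}A(y)$$
are nonincreasing, and both are asymptotic to $x^{-1/2}$ at zero. At infinity, their logarithms are asymptotic to $-2(\kappa-\varepsilon)x$ and $-2\kappa x$ respectively.

We apply (27), and then Proposition A3 once in each variable:
$$
\begin{aligned}
N(L;A,B)&\le N(L;\overline A,B^{[\varepsilon]})\le N(L;\overline A,e^\varepsilon W_{\kappa-2\varepsilon})+O(1)\\
&\le N(L;e^\varepsilon U_{\kappa-2\varepsilon},e^\varepsilon W_{\kappa-2\varepsilon})+O(1)=N_0\big(L+2\varepsilon-\gamma\log(\kappa-2\varepsilon)\big)+O(1).
\end{aligned}
$$
In the same way,
$$
\begin{aligned}
N_0\big(L-2\varepsilon-\gamma\log(\kappa+2\varepsilon)\big)&=N(L;e^{-\varepsilon}U_{\kappa+2\varepsilon},e^{-\varepsilon}W_{\kappa+2\varepsilon})\\
&\le N(L;e^{-2\varepsilon x}\underline A,e^{-\varepsilon}W_{\kappa+2\varepsilon})+O(1)\\
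&=N(L;\underline A,e^{-\varepsilon}W_{\kappa+2\varepsilon}^{[\varepsilon]})+O(1)\\
&\le N(L;\underline A,B)+O(1)\le N(L;A,B)+O(1).
\end{aligned}
$$
Now apply Proposition A2 and let $\varepsilon\to0$. The resulting constant is $c_0-\gamma\log(q/2)=c_*$. $\square$

**Proposition A5.** *Let $N_1,\dots,N_p$ be counting functions of compact operators.*

*(i) If $2\pi^2\gamma N_j(L)=L^2-L\log L+2c_jL+o(L)$ for each $j$, then*
$$(N_1\star\dots\star N_p)(L)=\frac{\big(L-\frac p2\log L+\frac p2(H_{2p-1}-1)+\sum_jc_j+o(1)\big)^{2p}}{(2p)!\,(\pi^2\gamma)^p}.$$

*(ii) If $N_1(L)\sim\kappa e^L$, then $N_1^{\star p}(L)\sim\kappa^pe^LL^{p-1}/(p-1)!$. If $N_1(L)=O(e^L)$, then $N_1^{\star p}(L)=O(e^LL^{p-1})$.*

*Proof.* Each $N_j$ vanishes on some half-line $(-\infty,-C]$.

(i) Let $P_j(L)=(L^2-L\log L+2c_jL)1_{L>0}/(2\pi^2\gamma)$. Both $N_j$ and $P_j$ have total variation $O(L^2)$ on $(-\infty,L]$, and $\sup_{s\le L}|N_j(s)-P_j(s)|=o(L)$. Replacing the $N_j$ by the $P_j$ one at a time therefore changes the convolution by $o(L^{2p-1})$.

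Let $\psi=\Gamma'/\Gamma$. For $m>0$, the Laplace–Stieltjes transform of $L^m/\Gamma(m+1)$ is $s^{-m}$. Differentiating in $m$ shows that $s^{-m}\log s$ is the transform of $L^m(\psi(m+1)-\log L)/\Gamma(m+1)$. More generally, $s^{-m}\log^ls$ is the transform of a function that is $O(L^m\log^lL)$.

The transform of $P_1\star\dots\star P_p$ is thus
$$(\pi^2\gamma)^{-p}s^{-2p}\prod_{j=1}^p\Big[1+s\Big(c_j+\frac{\log s-\psi(2)}2\Big)\Big].$$
We expand this finite product and invert term by term. The result is
$$(\pi^2\gamma)^{-p}\Big[\frac{L^{2p}}{(2p)!}+\frac{L^{2p-1}}{(2p-1)!}\Big(\sum_jc_j+\frac p2\big(\psi(2p)-\psi(2)-\log L\big)\Big)\Big]+o(L^{2p-1}).$$
Since $\psi(2p)-\psi(2)=H_{2p-1}-1$, this is the assertion.

(ii) Given $\varepsilon>0$, the function $N_1(L)$ lies between the two functions $(\kappa\pm\varepsilon)(e^L-1)_+\pm C1_{L>-C}$. Convolution with a positive measure preserves inequalities. Hence $N_1^{\star(m+1)}(L)$ lies between
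$$(\kappa\pm\varepsilon)\,e^L\int_{-\infty}^Le^{-s}N_1^{\star m}(s)\,ds\ \pm\ C\,N_1^{\star m}(L+C).$$
Induction on $m$ gives the first claim. The upper inequality alone, with $\kappa$ large, gives the second. $\square$
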